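# The Exact Rate Exponent of ADMM for Convex Objectives with a Weakly Convex Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many regularized models are convex as a whole although the regularizer is only weakly convex. We consider convex objectives $f+g$ that have a minimizer, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is $\rho$-weakly convex. The proximal-gradient method keeps its $O(1/N)$ rate on this class. We show that ADMM, or equivalently Douglas–Rachford splitting, does not. For every $\rho>0$ and every stepsize $\alpha<1/\rho$, there is an instance in Hilbert space on which the exact iterates tend to infinity and the objective gap decays polynomially more slowly than $1/N$. If $f$ has a Lipschitz Hessian, $\rho\le L/2$, and $\alpha\rho(\alpha L+\frac12)<1$, then the dimension-free worst-case exponent of the objective gap is exactly

$$
c^\star=\frac{2\sqrt{(1-\alpha^2\rho^2)(1-\alpha^2L\rho)}}{2-\alpha^2\rho(L+\rho)},
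$$

and that of the best stationarity measure is $(1+c^\star)/2$. Without the Hessian assumption, the loss in the objective exponent has exact order $(\alpha^2L\rho)^2$ whenever $\rho\le L$ and $\alpha^2L\rho\le\frac14$.

## 1. Introduction

A common way to reduce the bias of a convex regularizer is to make it nonconvex, but only so far that the whole objective stays convex [1, 17]. The data term is often not strongly convex, so the negative curvature cannot be removed by moving a multiple of $\|\cdot\|^2$ between the two terms.

The proximal-gradient method is insensitive to such a splitting [3]. For $\alpha L<1$, it is the Bregman proximal point method for $f+g$ with kernel $\|\cdot\|^2/(2\alpha)-f$. Its objective gap after $N$ steps is therefore at most $R^2/(2\alpha N)$, where $R$ is the initial distance to a minimizer [5]. We ask whether convexity of the objective also suffices for ADMM.

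Earlier analyses of ADMM and Douglas–Rachford splitting cover three neighboring settings. When both terms are convex, the Douglas–Rachford sequence converges weakly [12]. For smooth $f$ and moderate stepsizes, its objective gap is $O(1/N)$ [7], with a sharp constant found recently in [13]. When $g$ is weakly convex, convergence has been proved under the assumption that strong convexity of $f$ compensates for it [4, 6, 9]. When the objective is nonconvex, merit functions give stationarity of cluster points [11, 15, 20] and a best-iterate residual of order $N^{-1/2}$ [20]. To our knowledge, neither boundedness of the iterates nor an objective rate in terms of $R$ has been established for the class considered here.

Our starting point is Mei's analysis [14] of inexact proximal-gradient steps for a smooth convex term plus a weakly convex term. It shows that the effect of a relative residual depends on its orientation, and that a one-step worst case need not be repeatable. We observe that exact ADMM generates a relative residual of its own. Its scaled displacement differs from a subgradient of the objective by a relative error of at most $\alpha^2L^2$. Persistent relative errors can make the proximal point method diverge [8, 18]. Here, however, the error is dictated by $f$, and the issue is how much of its worst case one objective can repeat forever.

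We first prove a rate with exponent $1-O((\alpha^2L\rho)^2)$, using only Lipschitz continuity of $\nabla f$. When $f$ has a Lipschitz Hessian, $\rho\le L/2$, and $\alpha\rho(\alpha L+\frac12)<1$, we retain the orientation of the residual and obtain every exponent below $c^\star$. We then construct, for every exponent in $(c^\star,1)$, one instance that has exactly this exponent. Its iterates tend to infinity, and each finite part of its trajectory is reproduced in finite dimension. Within the stated stepsize range, $c^\star$ can be arbitrarily close to zero.

The construction borrows two classical ideas. One is a curve that keeps turning into new dimensions, as in Hundal's example [10]. The other is the spiral that Nash used to add a rank-one term to a pulled-back metric [16]. We realize this spiral inside the gradient of a convex function.

Section 2 fixes the setting, and Section 3 proves the general rate. Section 4 gives the tight upper bound, and Section 5 gives the matching construction. Section 6 states the exact exponent and a stepsize rule.

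## 2. Problem setting and preliminaries

On a real Hilbert space, consider

$$
\min_x\ \zeta(x)\triangleq f(x)+g(x).
$$

**Definition 2.1 (Admissible pair).** The pair $(f,g)$ is admissible if

- $f$ is convex with an $L$-Lipschitz gradient;
- $\widehat g=g+\frac\rho2\|\cdot\|^2$ is proper, lower semicontinuous, and convex;
- $\zeta$ is convex and has a minimizer $x^\star$.

Since $g=\zeta-f$ is automatically $L$-weakly convex, we assume $0<\rho\le L$. Write $\zeta^\star=\zeta(x^\star)$ and $\partial g(x)=\partial\widehat g(x)-\rho x$. The sum rule gives $\partial\zeta=\nabla f+\partial g$. As in [14], stationarity is measured by

$$
\mathcal D_\zeta(x)=\operatorname{dist}(0,\partial\zeta(x)).
$$

### 2.1. ADMM steps and rate exponents

Fix a stepsize $\alpha>0$ with $\alpha\rho<1$. ADMM with penalty $1/\alpha$ for the constraint $x=z$ is

$$
\begin{aligned}
z^k&=\operatorname{prox}_{\alpha g}(x^k-\alpha p^k),\\
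x^{k+1}&=\operatorname{prox}_{\alpha f}(z^k+\alpha p^k),\\
p^{k+1}&=p^k+(z^k-x^{k+1})/\alpha .
\end{aligned}\tag{2.1}
$$

Both subproblems are strongly convex. The last two lines imply $p^{k+1}=\nabla f(x^{k+1})$, so we take $p^0=\nabla f(x^0)$. In the variable $x^k+\alpha p^k$, iteration (2.1) is Douglas–Rachford splitting. Set $R=\|x^0-x^\star\|$.

**Definition 2.2 (Rate exponents).** Let $c_1(\alpha,L,\rho)$ be the supremum of all $c$ such that $\zeta(z^N)-\zeta^\star=O(N^{-c})$ for every admissible pair, on every Hilbert space, and from every starting point. Define $c_2(\alpha,L,\rho)$ in the same way, restricting to pairs in which $f$ has a Lipschitz Hessian.

With $\bar\rho=\min\{\rho,L/2\}$, we use the quantities

$$
\eta=\alpha^2L\rho,\qquad m_\alpha=1-\alpha\rho\left(\alpha L+\tfrac12\right),\qquad c_0=\frac{2m_\alpha}{2m_\alpha+\eta^2}\quad(m_\alpha>0),
$$

$$
X=1-\alpha^2\bar\rho^{\,2},\qquad Y=[1-\alpha^2L\bar\rho]_+,\qquad c^\star=\frac{2\sqrt{XY}}{X+Y}.
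$$

Since $Y<X$, we always have $c^\star<1$.

### 2.2. The residual of an exact step

In all proofs, we multiply $f$ and $g$ by $\alpha$ and translate, so that $\alpha=1$, $x^\star=0$, and $\zeta^\star=0$. Put

$$
F_k=\zeta(z^k),\qquad G_k=x^k-z^k,\qquad \Delta_k=G_{k+1}-G_k,
$$

$$
d_k=x^k-x^{k+1},\qquad h_k=p^k-p^{k+1},\qquad \delta_k=z^k-z^{k+1}.
$$

Given $p^k=\nabla f(x^k)$, the iteration is equivalent to

$$
x^{k+1}=z^k+h_k,\qquad v_k\triangleq G_k-p^k\in\partial g(z^k).\tag{2.2}
$$

Hence $G_k=d_k+h_k$, $\delta_k=d_k+\Delta_k$, and $v_k=d_k-p^{k+1}$. Cocoercivity gives $\langle h_k,d_k\rangle\ge\|h_k\|^2/L$, and therefore $\|d_k\|\le\|G_k\|\le(1+L)\|d_k\|$.

The relative residual mentioned in the introduction is $w_k-d_k$, where

$$
w_k\triangleq v_k+\nabla f(z^k)\in\partial\zeta(z^k),\qquad \|w_k-d_k\|\le L\|h_k\|\le L^2\|d_k\|.\tag{2.3}
$$

Finally, weak convexity gives $\langle v_k-v_{k+1},\delta_k\rangle\ge-\rho\|\delta_k\|^2$, that is,

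$$
\langle\Delta_k+h_k-\rho\delta_k,\ \delta_k\rangle\le0.\tag{2.4}
$$

We omit the index on $d_k,h_k,\Delta_k,\delta_k$ when only one step is involved.

## 3. Descent and gap bounds for Lipschitz gradients

This section gives a rate for all admissible pairs. It also supplies the a priori estimates needed in Section 4. For $\mu\ge0$, define

$$
\Phi_k=f(x^k)+\langle p^k,z^k-x^k\rangle+g(z^k)+\frac{1+\mu}{2}\|G_k\|^2 .
$$

For $\mu=0$, this is the Douglas–Rachford envelope [20].

**Proposition 3.1 (Merit descent).** *Let $\alpha=1$ and $0\le\mu<1/\rho-1$, and suppose that $b\triangleq\frac{2\mu+1}{2L}-1>0$. There is $a>0$, depending only on $\mu$ and $\rho$, such that*

$$
\Phi_k-\Phi_{k+1}\ge a\|d_k\|^2+b\|h_k\|^2 .
$$

*Moreover,*

$$
F_k+\tfrac14\|G_k\|^2\le\Phi_k\le F_k+\tfrac{1+\mu}2\|G_k\|^2.\tag{3.1}
$$

*Proof.* Let $\Psi_k$ be the value of $\Phi_k$ for $\mu=0$. We have

$$
\begin{aligned}
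f(x^k)&\ge f(x^{k+1})+\langle p^{k+1},d\rangle+\tfrac1{2L}\|h\|^2,\\
g(z^k)&\ge g(z^{k+1})+\langle G_{k+1}-p^{k+1},\delta\rangle-\tfrac\rho2\|\delta\|^2 .
\end{aligned}
$$

Since $d+G_{k+1}-\delta=G_k$, these inequalities yield

$$
\begin{aligned}
\Psi_k-\Psi_{k+1}
&\ge\langle G_{k+1},\delta\rangle-\langle h,G_k\rangle+\tfrac12\|G_k\|^2-\tfrac12\|G_{k+1}\|^2+\tfrac1{2L}\|h\|^2-\tfrac\rho2\|\delta\|^2\\
&=\tfrac12\|d\|^2+\tfrac{1-\rho}2\|\delta\|^2+\left(\tfrac1{2L}-1\right)\|h\|^2 .
\end{aligned}
$$

Inequality (2.4) can be rewritten as

$$
\tfrac12\|G_k\|^2-\tfrac12\|G_{k+1}\|^2\ge\tfrac12\|\Delta\|^2+\langle h,d\rangle-\rho\|\delta\|^2 .
$$

Adding $\mu$ times this inequality and using cocoercivity gives

$$
\Phi_k-\Phi_{k+1}\ge\tfrac12\Big[\|d\|^2+\mu\|\delta-d\|^2+\big(1-\rho(1+2\mu)\big)\|\delta\|^2\Big]+b\|h\|^2 .
$$

The bracket is a quadratic form in $(d,\delta)$ with leading entry $1+\mu$ and determinant $(1+2\mu)(1-\rho(1+\mu))>0$. This proves the descent estimate. The bounds (3.1) follow from convexity and smoothness of $f$, because $1+\mu-L>\frac12$. ∎

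Weak convexity of $g$ is too costly to apply between $z^k$ and $x^\star$. We apply it on a short part of that segment and use convexity of $\zeta$ for the rest.

**Lemma 3.2 (Gap bound).** *With the normalization of Section 2.2,*

$$
F_k\le\langle d_k,z^k\rangle+\sqrt\eta\,\|h_k\|\|z^k\|+\tfrac L2\|h_k\|^2 .
$$

*Proof.* Let $z=z^k$ and $\theta\in(0,1]$. The lower and upper bounds for $f$ at $x^{k+1}=z+h$ give

$$
f((1-\theta)z)\ge f(z)-\theta\langle p^{k+1},z\rangle-\tfrac L2\|h\|^2 .
$$

Since $d-p^{k+1}\in\partial g(z)$,

$$
g((1-\theta)z)\ge g(z)-\theta\langle d-p^{k+1},z\rangle-\tfrac\rho2\theta^2\|z\|^2 .
$$

Adding these and using $\zeta((1-\theta)z)\le(1-\theta)F_k$, we obtain

$$
F_k\le\langle d,z\rangle+\frac{L}{2\theta}\|h\|^2+\frac{\rho\theta}2\|z\|^2 .
$$

Take $\theta=\sqrt L\|h\|/(\sqrt L\|h\|+\sqrt\rho\|z\|)$, or let $\theta\downarrow0$ if $h=0$. ∎

**Theorem 3.3 (General rate).** *Suppose that $m_\alpha>0$ and $0<c<c_0$. There is a constant $C=C(\alpha L,\alpha\rho,c)$ such that, for every admissible pair and every $N\ge1$,*

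$$
\begin{aligned}
\zeta(z^N)-\zeta^\star&\le C\alpha^{-1}R^2N^{-c},\\
\min_{k\le N}\mathcal D_\zeta(z^k)&\le C\alpha^{-1}RN^{-(1+c)/2},\\
\|z^N-x^\star\|&\le CRN^{(1-c)/2}.
\end{aligned}\tag{3.2}
$$

*In addition, $\|x^N-z^N\|\le CRN^{-c/2}$.*

*Proof.* As $\mu\uparrow1/\rho-1$, the constant $b$ tends to $m_\alpha/\eta$. We may therefore choose $\mu$ in Proposition 3.1 so that $c\eta<2b(1-c)$. With $t=k+k_0$ and $u=x^k/t$, define

$$
V_k=t^c\Phi_k+\tfrac c2\,t^{c-1}\|x^k\|^2 .
$$

Since $0\le\Phi_{k+1}\le\Phi_k$, Proposition 3.1 and Lemma 3.2 give

$$
\begin{aligned}
t^{-c}\big[(t+1)^c\Phi_{k+1}-t^c\Phi_k\big]
&\le\Phi_{k+1}-\Phi_k+c\Phi_k/t\\
&\le-a\|d\|^2-b\|h\|^2+c\langle d,u\rangle+c\sqrt\eta\,\|h\|\|u\|+O(t^{-1})\|d\|^2 .
\end{aligned}
$$

The increment of the second term of $V_k$, divided by $t^c$, equals

$$
-c\langle d,u\rangle-\tfrac{c(1-c)}2\|u\|^2+O(t^{-1})(\|d\|^2+\|u\|^2).
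$$

The inner products cancel. By the choice of $\mu$, the remaining quadratic form in $(\|d\|,\|h\|,\|u\|)$ is negative definite. For a sufficiently large $k_0=k_0(L,\rho,c)$, it follows that

$$
V_k-V_{k+1}\ge\tfrac a2(k+k_0)^c\|d_k\|^2\qquad(k\ge0).
$$

The map $x\mapsto\operatorname{prox}_g(x-\nabla f(x))$ fixes $0$ and is $\frac{1+L}{1-\rho}$-Lipschitz. Thus $\|z^0\|$, $\|G_0\|$, $\|d_0\|$, and $\|h_0\|$ are $O(R)$, and Lemma 3.2 gives $V_0=O(R^2)$. Consequently, both $\sup_kV_k$ and $\sum_k(k+k_0)^c\|d_k\|^2$ are $O(R^2)$. All claims now follow from (3.1) and (2.3). ∎

## 4. Tight upper bound for Lipschitz Hessians

Lemma 3.2 uses only the size of the error. If the Hessian $H$ of $f$ is nearly constant across a step, then $w_k\approx(I-H^2)d_k$, which also restricts its orientation. We combine this relation with curvature bounds in two directions. Inequality (2.4) controls the direction of motion, and the next lemma controls the direction of the minimizer.

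Write $\mathcal B(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. Both lemmas below use the normalization of Section 2.2.

**Lemma 4.1 (Curvature toward the minimizer).** *Suppose that $\nabla^2f$ is $M$-Lipschitz. For $w\in\partial\zeta(z)$ and $\theta\in(0,1]$,*

$$
\mathcal B(0,z)\le\tfrac\rho2\|z\|^2+\langle w,z\rangle,\tag{4.1}
$$

$$
\langle(\nabla^2f(z)-\rho I)z,z\rangle\le\tfrac M3\theta\|z\|^3+\tfrac2\theta\|w\|\|z\|.\tag{4.2}
$$

*Proof.* Apply weak convexity of $g$ with the subgradient $w-\nabla f(z)$. Since $\zeta((1-\theta)z)\le\zeta(z)$, this gives

$$
\mathcal B((1-\theta)z,z)\le\tfrac\rho2\theta^2\|z\|^2+\theta\langle w,z\rangle .
$$

Taking $\theta=1$ proves (4.1). The left side is at least $\frac{\theta^2}2\langle\nabla^2f(z)z,z\rangle-\frac M6\theta^3\|z\|^3$, which proves (4.2). ∎

**Lemma 4.2 (Polynomial certificate).** *Suppose that $\rho\le L/2$, $L\rho<1$, and $0<c<c^\star$. Put $S=\sqrt{XY}$. For real $d,u,\lambda$, define*

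$$
Q_\lambda(d,u)=\lambda d^2-c(\lambda-S)du+\tfrac12c(1-c)Su^2,
$$

*and define $\mu,B,\nu$ by the identity*

$$
\mu d^2-Bdu+\nu u^2=L(d^2-c\,du)+\frac{L-2\rho}{X-Y}\,Q_Y(d,u).
$$

*Then $\mu\ge L$, $B>0$, and $\nu\ge0$. Moreover,*

$$
Q_{1-s^2}+(s-\rho)(\mu d^2-Bdu+\nu u^2)=\frac{s(L-s)\,Q_X+(s-\rho)^2\,Q_Y}{X-Y},\tag{4.3}
$$

*and this form is positive definite, uniformly for $s\in[0,L]$.*

*Proof.* The bounds on $\mu$ and $\nu$ are immediate. Since $Y\le S\le X$,

$$
B=cL-c(L-2\rho)\frac{S-Y}{X-Y}\ge2c\rho>0 .
$$

The form $Q_\lambda$ is affine in $\lambda$, with slope $d^2-c\,du$. Hence

$$
Q_{1-s^2}+L(s-\rho)(d^2-c\,du)=Q_{Y+s(L-s)}=Q_Y+\frac{s(L-s)}{X-Y}(Q_X-Q_Y).
$$

Identity (4.3) follows from $X-Y=\rho(L-\rho)$ and

$$
\rho(L-\rho)-s(L-s)+(L-2\rho)(s-\rho)=(s-\rho)^2 .
$$

For $\lambda\in\{X,Y\}$, we have $(\lambda-S)^2=\lambda(X+Y-2S)$. Thus $Q_\lambda$ is positive definite exactly when $c(X+Y-2S)<2(1-c)S$, which is the condition $c<c^\star$. The two weights in (4.3) are nonnegative on $[0,L]$ and have no common zero. ∎

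**Theorem 4.3 (Tight upper bound).** *Suppose that $\rho\le L/2$ and $m_\alpha>0$. Let $(f,g)$ be admissible with $\nabla^2f$ being $M$-Lipschitz. Then (3.2) holds for every $c\in(0,c^\star)$, with $C=C(\alpha L,\alpha\rho,\alpha MR,c)$.*

*Proof.* The case $R=0$ is trivial. Otherwise, rescale the space so that $R=1$. All constants and all $o(\cdot)$ terms below depend only on the listed parameters. Theorem 3.3 gives $\|G_k\|=o(1)$ and $\|z^k\|=o(\sqrt k)$.

For $k\ge1$, put

$$
H=H_k=\nabla^2f(z^k),\qquad u=z^k/k,\qquad \mathcal N=\|d\|^2+\|\Delta\|^2+\|u\|^2 .
$$

On the convex hull of $x^k,x^{k+1},z^k,z^{k+1}$, the Hessian equals $H+o(1)$. Up to errors of norm $o(\sqrt{\mathcal N})$, we therefore have

$$
h\approx Hd,\quad G_k\approx(I+H)d,\quad w_k\approx(I-H^2)d,\quad w_{k+1}\approx(I-H^2)d+(I-H)\Delta.\tag{4.4}
$$

*Step 1: a corrected objective value.* Take $\mu,B,\nu,S$ from Lemma 4.2, and define

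$$
q(s)=1-s^2+\mu(s-\rho),\qquad r(s)=1-s+\mu(1-\rho),\qquad e(s)=\frac{q(s)+r(s)}{2(1+s)} .
$$

On $[0,L]$, we have $q>0$ by (4.3) and $r\ge1-L\rho>0$. Hence $e>0$. Since $\mu\ge L$ and $1+s-2\rho s>0$, we also have

$$
\begin{aligned}
2(1+s)\big(r(s)-e(s)\big)&=s(1-s)+\mu(1+s-2\rho s)\\
&\ge s(L-s)+s(1-L\rho)+L(1-\rho s)>0 .
\end{aligned}\tag{4.5}
$$

Convexity gives $F_k-F_{k+1}\ge\langle w_{k+1},\delta\rangle$. Adding $\mu$ times the left side of (2.4) to this lower bound and using (4.4) yields

$$
F_k-F_{k+1}\ge\langle q(H)d+r(H)\Delta,\ d+\Delta\rangle-o(\mathcal N).
$$

Set $U_k=F_k+\langle e(H_k)G_k,G_k\rangle\ge0$. The map $H\mapsto e(H)$ is Lipschitz on $\{0\preceq H\preceq LI\}$, because it is a polynomial in $H$ times $(I+H)^{-1}$. The increment of the second term of $U_k$ is therefore

$$
\langle(q+r)(H)d,\Delta\rangle+\langle e(H)\Delta,\Delta\rangle+o(\mathcal N).
$$

The mixed terms cancel, leaving

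$$
U_k-U_{k+1}\ge\langle q(H)d,d\rangle+\langle(r-e)(H)\Delta,\Delta\rangle-o(\mathcal N).\tag{4.6}
$$

Since $F_k\le\langle w_k,z^k\rangle$, we also have

$$
U_k/k\le\langle(I-H^2)d,u\rangle+o(\mathcal N).\tag{4.7}
$$

*Step 2: a corrected distance.* Put $A=cS+B\rho$ and $P(x)=\frac A2\|x\|^2-B\,\mathcal B(0,x)$. Then $\nabla P(x)=(AI-B\nabla^2f(x))x$, so

$$
\big(P(x^k)-P(x^{k+1})\big)/k=\langle(AI-BH)d,u\rangle+o(\mathcal N).\tag{4.8}
$$

Apply (4.1) at $z^k$, and then pass to $x^k$ using $\|\nabla P(x)\|\le C\|x\|$. This gives

$$
P(x^k)\ge\tfrac{cS}2\|z^k\|^2-C\|z^k\|\|d\|-C\|d\|^2 .\tag{4.9}
$$

In particular, $P(x^k)/k^2\ge\frac{cS}2\|u\|^2-o(\mathcal N)$. Furthermore, (4.2) with $\theta=k^{-1/2}$ gives

$$
\langle(H-\rho I)u,u\rangle\le o(\mathcal N).\tag{4.10}
$$

*Step 3: the Lyapunov function.* Let $V_k=k^cU_k+k^{c-1}P(x^k)$. Then

$$
\begin{aligned}
V_k-V_{k+1}={}&(k+1)^c(U_k-U_{k+1})-\big[(k+1)^c-k^c\big]U_k\\
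&+(k+1)^{c-1}\big[P(x^k)-P(x^{k+1})\big]+\big[k^{c-1}-(k+1)^{c-1}\big]P(x^k).
\end{aligned}
$$

Insert (4.6)–(4.9), and use (4.10) with the weight $\nu\ge0$. The result is

$$
\begin{aligned}
k^{-c}(V_k-V_{k+1})\ge{}&\langle q(H)d,d\rangle-\big\langle\big[c(I-H^2-SI)+B(H-\rho I)\big]d,u\big\rangle\\
&+\tfrac12c(1-c)S\|u\|^2+\nu\langle(H-\rho I)u,u\rangle\\
&+\langle(r-e)(H)\Delta,\Delta\rangle-o(\mathcal N).
\end{aligned}
$$

The first two lines are the form (4.3) with $s$ replaced by $H$. By the spectral theorem, Lemma 4.2, and (4.5), there are $\varepsilon>0$ and $k_1$ such that

$$
V_k-V_{k+1}\ge\varepsilon k^c\|d_k\|^2\qquad(k\ge k_1).
$$

After increasing $k_1$, positivity of $e$ and (4.9) also give

$$
V_k\ge k^cF_k+\tfrac{cS}4k^{c-1}\|z^k\|^2\qquad(k\ge k_1).
$$

Theorem 3.3 bounds $V_{k_1}$ and all earlier iterates. Hence $k^cF_k$, $k^{c-1}\|z^k\|^2$, and $\sum_kk^c\|d_k\|^2$ are bounded. Together with (2.3), this proves (3.2). ∎

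## 5. Repeatability of the worst-case residual

We now show that no exponent above $c^\star$ is possible. We first find a convex function and a curve along which it decreases slowly. We then build $f$ so that ADMM follows this curve exactly.

Let $\alpha=1$ and fix $c\in(c^\star,1)$. We can choose $\tau\in(0,\bar\rho)$ and $b>0$ such that

$$
b^2<\tau(L-\tau),\qquad X'\triangleq1-\tau^2,\qquad Y'\triangleq X'-b^2>0,\qquad c=\frac{2\sqrt{X'Y'}}{X'+Y'} .\tag{5.1}
$$

Indeed, as $b$ varies, $Y'$ ranges over $([1-\tau L]_+,X')$. It therefore suffices to take $\tau$ close to $\bar\rho$. Put

$$
\gamma=\frac{1-c}2,\qquad \omega^2=\gamma(1-\gamma),\qquad K=\gamma\sqrt{X'Y'} .
$$

### 5.1. A self-similar trajectory

In $\mathcal H=L^2(\mathbb R)$, let $\psi_u$ be the unit vector proportional to $r\mapsto e^{-\omega^2(r-u)^2}$. The map $u\mapsto\psi_u$ is smooth, and

$$
\langle\psi_u,\psi_v\rangle=e^{-\omega^2(u-v)^2/2}.
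$$

In particular, its derivative $\psi_u'$ is orthogonal to $\psi_u$ and has norm $\omega$. For $t=e^u>0$, define

$$
\Gamma(t)=t^\gamma\psi_u,\qquad d(t)=-\Gamma'(t)=-t^{\gamma-1}(\gamma\psi_u+\psi_u'),
$$

$$
W(t)=\sqrt{X'Y'}\,t^{\gamma-1}(\gamma\psi_u-\psi_u').
$$

The function

$$
\zeta_0(\xi)=\max\Big\{0,\ \sup_{t\ge1}\langle W(t),\xi\rangle\Big\}
$$

is convex and Lipschitz, and it is minimized at $0$.

**Lemma 5.1 (Slow curve).** *For $t\ge1$, we have $\zeta_0(\Gamma(t))=Kt^{-c}$ and $W(t)\in\partial\zeta_0(\Gamma(t))$. For $t>0$, the unit vector $n(t)$ in the direction of $X'd(t)-W(t)$ satisfies*

$$
W(t)=X'd(t)-b^2\langle n(t),d(t)\rangle n(t),\qquad \langle n(t),d(t)\rangle=\kappa t^{\gamma-1},\tag{5.2}
$$

*where $\kappa>0$ is a constant.*

*Proof.* For every real $v$, the inequality $1-x\le e^{-x}$ gives

$$
\langle W(t),\Gamma(te^v)\rangle=Kt^{-c}e^{\gamma v}\big(1-(1-\gamma)v\big)e^{-\omega^2v^2/2}\le K(te^v)^{-c}.
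$$

Equality holds at $v=0$. This proves the first assertion.

Next, $\|W\|^2=X'Y'\|d\|^2$ and $\langle W,d\rangle=c\sqrt{X'Y'}\|d\|^2$. By (5.1), the vectors $X'd-W$ and $W-Y'd$ are orthogonal. Their sum is $b^2d$, and the first is nonzero because $c<1$. Projecting $b^2d$ onto the first vector proves (5.2). ∎

### 5.2. The smooth term

By (4.4), we want $I-H^2$ to act on $d(t)$ as $X'I-b^2\,n\otimes n$ does. The rank-one term will come from a component of $\nabla f$ that rotates in two additional coordinates.

We use the following extension theorem [2]; see [19] for finite sets. Let values $F(p)$ and vectors $J(p)$ be given on an arbitrary subset of a Hilbert space. Suppose that

$$
F(p)\ge F(q)+\langle J(q),p-q\rangle+\tfrac1{2\ell}\|J(p)-J(q)\|^2\tag{5.3}
$$

for all $p,q$ in that subset. Then $F$ has a convex extension whose gradient is $\ell$-Lipschitz and extends $J$.

**Lemma 5.2 (Spiral profile).** *There are $\varepsilon\in(0,\min\{\tau,L-\tau\})$ and a function $\varphi\in C^\infty(\mathbb R\times\mathbb R^2)$, bounded together with each of its derivatives, such that*

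$$
\varepsilon I\preceq\tau I+\nabla^2\varphi\preceq(L-\varepsilon)I,\qquad \varphi(s,0)=0,\qquad \nabla_y\varphi(s,0)=b(\cos s,\sin s).
$$

*Proof.* Choose $b'>b$ and a small $\varepsilon>0$ such that $b'^2<\tau'(\ell-\tau')$, where $\tau'=\tau-\varepsilon$ and $\ell=L-2\varepsilon$. On the union of the axis $\{y=0\}$ and the exterior region $\{\|y\|\ge r_0\}$, prescribe

$$
F(p)=\tfrac{\tau'}2\|p\|^2,\qquad J(p)=\tau'p+a(p).
$$

Here $a(s,0)=(0,b'\cos s,b'\sin s)$, and $a=0$ on the exterior region. Condition (5.3) becomes

$$
\tfrac{\tau'}2\|p-q\|^2-\langle a(q),p-q\rangle\ge\tfrac1{2\ell}\|\tau'(p-q)+a(p)-a(q)\|^2 .
$$

For two exterior points, it holds because $\tau'<\ell$. For two axis points, $a(p)$ and $a(q)$ are orthogonal to $p-q$, and $\|a(p)-a(q)\|\le b'\|p-q\|$. It then follows from $\tau'^2+b'^2<\tau'\ell$. For a mixed pair, it holds when $r_0$ is large, because $\|p-q\|\ge r_0$ and $a$ is bounded.

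Extend $F$, and put $\varphi_0=F-\frac{\tau'}2\|\cdot\|^2$. This function has a Lipschitz gradient and vanishes for $\|y\|\ge r_0$. Hence it and its gradient are bounded. It satisfies the required Hessian bounds almost everywhere.

Let $\mathsf T_\theta$ be the isometry that adds $\theta$ to $s$ and rotates $y$ by the angle $\theta$. The averages $\Theta^{-1}\int_0^\Theta\varphi_0\circ\mathsf T_\theta\,d\theta$ have the same bounds as $\varphi_0$, and the same values and gradients on the axis. By the Arzelà–Ascoli theorem, they converge locally in $C^1$ along a sequence $\Theta\to\infty$. Since $\varphi_0$ is bounded, the limit is invariant under every $\mathsf T_\theta$.

Convolve this limit with a narrow radial mollifier. The result is smooth and invariant, has bounded derivatives, and satisfies the same Hessian bounds. By invariance, it is constant on the axis, and its $y$-gradient at $(s,0)$ is a fixed vector rotated by $s$. For a sufficiently narrow mollifier, that vector has norm greater than $b$. Subtract the constant, rotate $y$, and multiply by the appropriate factor in $(0,1)$. ∎

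**Lemma 5.3 (Prescribed Hessian along the curve).** *For all large $T$, there is $f_0\in C^\infty(\mathcal H\times\mathbb R^2)$ with the following properties.*

1. *We have $\frac\varepsilon2I\preceq\nabla^2f_0\preceq(L-\frac\varepsilon2)I$, and the third derivative of $f_0$ is bounded independently of $T$.*
2. *We have $f_0(\xi,0)=\frac\tau2\|\xi\|^2$ for all $\xi\in\mathcal H$.*
3. *For $t\ge T/2$, let $H=\nabla^2f_0(\Gamma(t),0)$ and $D=(d(t),0)$. The $\mathcal H$-component of $(I-H^2)D$ is $W(t)$, and the $\mathbb R^2$-component of $HD$ has norm $b\kappa t^{\gamma-1}$.*

*Proof.* Let $\Sigma_t$ be $t^\gamma$ times the unitary translation of $L^2(\mathbb R)$ by $\log t$. Then $\Sigma_t\Gamma(s)=\Gamma(ts)$.

The distance $\|\Gamma(t)-\Gamma(1)\|$ is bounded away from zero for $t$ outside any neighborhood of $1$, and $\Gamma'(1)\ne0$. By the implicit function theorem, there is an open ball $\mathcal O$ about $\Gamma(1)$, of radius $r<1$, on which the nearest point $\Gamma(\vartheta(\xi))$ of the curve is unique and $\vartheta$ is smooth. By scaling, the same holds on $\Omega=\bigcup_{t>0}\Sigma_t\mathcal O$, and $\vartheta(\Sigma_t\xi)=t\vartheta(\xi)$.

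On $\Omega$, define

$$
\sigma(\xi)=-\frac\kappa\gamma\vartheta^\gamma+\langle n(\vartheta),\xi-\Gamma(\vartheta)\rangle,\qquad \vartheta=\vartheta(\xi).
$$

By (5.2), the partial derivative of this expression in $\vartheta$ vanishes on the curve. Thus $\nabla\sigma(\Gamma(t))=n(t)$. We also have $\sigma(\Sigma_t\xi)=t^\gamma\sigma(\xi)$.

Shrink $r$ so that the derivatives of $\vartheta$ and $\sigma$ up to order three are bounded on $\mathcal O$, and $\|\nabla\sigma\|^2\le1+\varepsilon/(4L)$ there. This gradient bound then holds throughout $\Omega$. For $j\le3$, the $j$th derivative of $\sigma$ is $O(t^{(1-j)\gamma})$ on $\Sigma_t\mathcal O$.

Choose smooth scalar cutoffs $\beta_1,\beta_2$ with values in $[0,1]$. Let $\beta_1=1$ near $0$ and $\beta_1=0$ on $[r^2/4,\infty)$. Let $\beta_2=0$ on $(0,\frac14]$ and $\beta_2=1$ on $[\frac13,\infty)$. Put

$$
\chi(\xi)=\beta_1\big(\vartheta^{-2\gamma}\|\xi-\Gamma(\vartheta)\|^2\big)\,\beta_2(\vartheta/T).
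$$

The closure of $\{\chi\ne0\}$ lies in $\Omega$, so $\chi$ extends smoothly by zero. By scaling, its $j$th derivative is $O(T^{-j\gamma})$ for $j\le3$. Define

$$
f_0(\xi,y)=\tfrac\tau2(\|\xi\|^2+\|y\|^2)+\chi(\xi)\,\varphi(\sigma(\xi),y).
$$

With $\Pi(\xi',y')=(\langle\nabla\sigma,\xi'\rangle,y')$, the chain rule gives

$$
\nabla^2f_0=\tau I+\chi\,\Pi^*\nabla^2\varphi\,\Pi+O(T^{-\gamma}).
$$

Since $\|\Pi\|^2\le1+\varepsilon/(4L)$, Lemma 5.2 yields the Hessian bounds in property 1. The bound on the third derivative follows from the same derivative estimates. Property 2 is immediate.

Near $\Gamma(t)$ with $t\ge T/2$, we have $\nabla_yf_0(\xi,0)=b(\cos\sigma(\xi),\sin\sigma(\xi))$. Hence the $\xi\xi$-block of $H$ is $\tau I$, and its $y\xi$-block is

$$
\xi'\mapsto b\langle n(t),\xi'\rangle(-\sin\sigma,\cos\sigma).
$$

The $\xi\xi$-block of $H^2$ is therefore $\tau^2I+b^2n(t)\otimes n(t)$. Property 3 follows from (5.2). ∎

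### 5.3. Exact iterates

**Theorem 5.4 (Tightness construction).** *Let $0<\rho\le L$, $\alpha\rho<1$, and $c\in(c^\star,1)$. There are an admissible pair on a separable Hilbert space, a starting point, and constants $K,T>0$ such that, for all $k\ge0$,*

$$
\begin{aligned}
\zeta(z^k)-\zeta^\star&=K\alpha^{-1}(k+T)^{-c},\\
\mathcal D_\zeta(z^k)&\ge K\alpha^{-1}(k+T)^{-(1+c)/2},\\
\|z^k-x^\star\|&=(k+T)^{(1-c)/2}.
\end{aligned}\tag{5.4}
$$

*The function $f$ is infinitely differentiable and has a Lipschitz Hessian. In particular, the iterates have no weakly convergent subsequence.*

*Proof.* On $\mathcal H\times\mathbb R^2$, let

$$
g(\xi,y)=\begin{cases}\zeta_0(\xi)-\frac\tau2\|\xi\|^2,&y=0,\\+\infty,&y\ne0.\end{cases}
$$

This function is $\rho$-weakly convex. We construct sequences satisfying (2.2), and then adjust $f_0$ so that $p^k=\nabla f(x^k)$. All implicit constants below are independent of $k$ and of large $T$.

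For $k\ge-1$, put

$$
t_k=k+T,\quad \ell_k=t_k^{\gamma-1},\quad z^k=(\Gamma(t_k),0),\quad D_k=(d(t_k),0),\quad H_k=\nabla^2f_0(z^k).
$$

Since $\|\Gamma''(t)\|=O(t^{\gamma-2})$ and $t_k^{\gamma-2}\le\ell_k^2$, we have

$$
z^{k-1}-z^k=D_k+O(\ell_k^2),\qquad D_{k-1}-D_k=O(\ell_k^2),\qquad H_{k-1}-H_k=O(\ell_k).\tag{5.5}
$$

For vectors $e_k\in\mathcal H$ to be chosen, with $e_{-1}=0$, define

$$
\begin{aligned}
p^k&=\nabla f_0(z^k)+H_k(I+H_k)D_k+(e_k,0)&&(k\ge-1),\\
x^k&=z^{k-1}+p^{k-1}-p^k&&(k\ge0).
\end{aligned}
$$

The first relation in (2.2) holds by definition. By (5.5) and Taylor's theorem,

$$
x^k-z^k=(I+H_k)D_k+(e_{k-1}-e_k,0)+O(\ell_k^2),\tag{5.6}
$$

where the remainder does not depend on the vectors $e_j$. Therefore

$$
x^k-z^k-p^k+\nabla f_0(z^k)=(I-H_k^2)D_k+(e_{k-1}-2e_k,0)+O(\ell_k^2).
$$

Choose $e_k$ recursively so that the $\mathcal H$-component of this vector is exactly $W(t_k)$. The $\mathcal H$-component of $x^k-z^k-p^k$ is then $W(t_k)-\tau\Gamma(t_k)$. By Lemma 5.1, this is the second relation in (2.2), because the $\mathbb R^2$-component of $\partial g$ is unrestricted.

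By Lemma 5.3, the recursion has the form $2e_k=e_{k-1}+O(\ell_k^2)$. For large $T$, we have $\ell_{k-1}^2\le\frac32\ell_k^2$, so induction gives $e_k=O(\ell_k^2)$. Equation (5.6) and Taylor's theorem now yield

$$
a_k\triangleq p^k-\nabla f_0(x^k)=O(\ell_k^2).
$$

We remove these errors with disjoint bumps. By (5.6) and Lemma 5.3, the distance from $x^k$ to $\{y=0\}$ is at least $b\kappa\ell_k/2$ for large $T$. We also have

$$
x^{k+1}-x^k=-D_k+O(\ell_k^2),\qquad \frac{x^k}{\|x^k\|}=(\psi_{\log t_k},0)+O(1/t_k).
$$

Convexity of the norm then gives $\|x^{k+1}\|-\|x^k\|\ge\gamma\ell_k/2$ for large $T$.

Put $r_k=\min\{\gamma,b\kappa\}\ell_k/8$. The closed balls of radius $r_k$ about $x^k$ are pairwise disjoint, locally finite, and disjoint from $\{y=0\}$. Take a smooth cutoff $\beta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$
f(x)=f_0(x)+\sum_{k\ge0}\langle a_k,x-x^k\rangle\,\beta\big(\|x-x^k\|^2/r_k^2\big).
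$$

The $k$th summand has second derivative $O(\ell_k)$ and third derivative $O(1)$. For large $T$, it follows that $0\preceq\nabla^2f\preceq LI$ and that $\nabla^2f$ is Lipschitz. Moreover, $\nabla f(x^k)=p^k$, so our sequences are the ADMM iterates from $x^0$.

Since $f(\xi,0)=\frac\tau2\|\xi\|^2$, the objective equals $\zeta_0(\xi)$ on $\{y=0\}$ and $+\infty$ elsewhere. It is convex and minimized at $x^\star=0$. Lemma 5.1 gives the two equalities in (5.4). The inequality follows from $\zeta(z^k)\le\mathcal D_\zeta(z^k)\|z^k\|$. ∎

Over a finite horizon, neither the infinite dimension nor the constraint is needed. The lower bounds therefore also apply under the standing assumptions of [14].

**Corollary 5.5 (Finite-dimensional instances).** *In Theorem 5.4, for each $N$, the relations (5.4) for $k\le N$ are attained by a finite-dimensional admissible pair with real-valued $g$. The constants $K,T,R$ and the Lipschitz bound $M$ for $\nabla^2f$ do not depend on $N$.*

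*Proof.* Choose $r_1>0$ with $\tau+2Mr_1<\rho$, and choose $R_1>\|z^N\|$. Put $E=\|\xi\|^2/R_1^2+\|y\|^2/r_1^2-1$. For large $\Lambda$, define

$$
\widetilde\zeta=\zeta_0(\xi)+\Lambda\big(\|y\|+\|y\|^2+[E]_+\big),\qquad \widetilde g=\widetilde\zeta-f .
$$

Let $Z=\Lambda\|y\|^2+\frac\rho2\|\cdot\|^2-f$. On $\{\|y\|<2r_1\}$, the $\xi\xi$-block of $\nabla^2Z$ is uniformly positive definite. By a Schur complement argument, $Z$ is convex there for large $\Lambda$. For large $\Lambda$, the function $Z+\Lambda E$ is also convex everywhere.

Since $E>0$ when $\|y\|>r_1$, the function $\max\{Z,Z+\Lambda E\}$ is locally convex and hence convex. Thus $\widetilde g$ is $\rho$-weakly convex.

For large $\Lambda$, the term $\Lambda\|y\|$ ensures that (2.2) still holds for $k\le N$. Finally, restrict $f$ and $\widetilde g$ to the span of $x^k,z^k,p^k$, $k\le N$. This preserves the iterates, their objective values, and the minimizer $0$. ∎

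## 6. Exact exponent and stepsize selection

**Theorem 6.1 (Exact rate exponent).** *Let $0<\rho\le L$ and $\alpha\rho(\alpha L+\frac12)<1$.*

*(i) If $\rho\le L/2$, then*

$$
c_2(\alpha,L,\rho)=c^\star=\frac{2\sqrt{(1-\alpha^2\rho^2)(1-\alpha^2L\rho)}}{2-\alpha^2\rho(L+\rho)} .
$$

*On the same class of pairs with Lipschitz Hessian, the worst-case decay exponent of $\min_{k\le N}\mathcal D_\zeta(z^k)$ is $(1+c^\star)/2$. The worst-case growth exponent of $\|z^N-x^\star\|$ is $(1-c^\star)/2$.*

*(ii) For all admissible pairs, $c_0\le c_1(\alpha,L,\rho)\le c^\star<1$. If $\alpha^2L\rho\le\frac14$, then*

$$
\tfrac1{128}(\alpha^2L\rho)^2\le1-c_1(\alpha,L,\rho)\le(\alpha^2L\rho)^2 .
$$

*Proof.* Part (i) combines Theorems 4.3 and 5.4. The first claim of (ii) combines Theorems 3.3 and 5.4.

If $\eta\le\frac14$, then $\alpha\rho\le\sqrt\eta\le\frac12$ and $m_\alpha\ge\frac12$. Hence $1-c_0\le\eta^2$. In the other direction, $X-Y=\alpha^2\bar\rho(L-\bar\rho)\ge\eta/4$, so

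$$
1-c^\star=\frac{(X-Y)^2}{(X+Y)(\sqrt X+\sqrt Y)^2}\ge\frac{\eta^2}{128}.\qquad\blacksquare
$$

**Corollary 6.2 (Stepsizes for a prescribed exponent).** *Under the assumptions of Theorem 6.1(i), fix $c\in(0,1)$ and put $\epsilon=\sqrt{1-c^2}$. Then $c_2(\alpha,L,\rho)\ge c$ if and only if*

$$
\alpha^2\le\frac{2\epsilon}{\rho\,[(1+\epsilon)L-(1-\epsilon)\rho]} .
$$

*Proof.* We have $1-(c^\star)^2=\big(\frac{X-Y}{X+Y}\big)^2$. Solve $X-Y\le\epsilon(X+Y)$ for $\alpha^2$. ∎

The loss is small for short steps but can be severe for long ones. For example, $\alpha L=100$ and $\alpha\rho=0.0099$ satisfy the assumptions of Theorem 6.1(i) and give $c^\star<\frac15$. With $\alpha\rho=1/(\alpha L+1)$, the exponent tends to zero as $\alpha L\to\infty$. If $\rho\le L/2$, $\alpha\rho<1$, and $\alpha^2L\rho\ge1$, then $c^\star=0$, and Theorem 5.4 excludes every polynomial rate.

## 7. Conclusion

Convexity of the objective does not give ADMM its convex-case guarantees when one term is only weakly convex. Exact steps carry a relative residual, and a single smooth term can repeat an unfavorable orientation of this residual forever. The iterates then drift to infinity, and the $O(1/N)$ rate is lost. We determined the resulting exponent for Lipschitz Hessians, $\rho\le L/2$, and $\alpha\rho(\alpha L+\frac12)<1$.

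For $\rho>L/2$, or without the Hessian assumption, we have two-sided bounds but not the exact value. In the range $1-\alpha\rho/2\le\alpha^2L\rho<1$, we prove only the construction of slow instances. We also do not decide whether (3.2) holds at the endpoint $c=c^\star$. Our hard instances have a nonquadratic smooth term and a dimension that may grow with the horizon, so they do not rule out better rates for least-squares data terms or in a fixed dimension.
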